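# Leader-Follower Flexible Formation of Arbitrarily Many Constant-Airspeed UAVs: Feasible in Three Dimensions, Infeasible in Two

Claude

*Autonomous unpublished manuscript*

*Abstract—* This paper determines when a flexible formation of fixed-wing unmanned aerial vehicles (UAVs) can contain arbitrarily many aircraft. Each UAV is modeled as a point with constant airspeed and bounded curvature. It must keep an exact range $r$ to its predecessor and stay on the hemisphere behind it, while the leader flies any path of curvature at most $\kappa$. For every $r,\kappa>0$, we prove that airspeed and curvature limits independent of the number of followers can be met in three dimensions but not in two. The planar obstruction holds for all airspeeds and initial conditions, even if the followers know the leader's future. The spatial guidance laws are causal, and they assume exact measurements and a start in formation. For $\kappa r<1$, an explicit law alternates between the leader's airspeed $V$ and $V\sqrt{1+6\kappa^2r^2}$. For small $\kappa r$, all followers can share one airspeed, with a relative excess of order $(\kappa r)^2$ over $V$, and all but two of them simply retrace the predecessor's track. This order is optimal for retracing with a fixed delay. Separation is imposed between consecutive aircraft only.

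## I. Introduction

A fixed-wing UAV has a narrow band of usable airspeeds, whereas a turning rigid formation demands speeds that grow with its size. Flexible formations address this mismatch by assigning each follower a set of admissible positions. In [2], [3], the set is a ring behind the leader. Ranjan, Sinha, and Cao [1] enlarged it to a rear hemisphere, designed an integrated guidance and control law for one follower, and left multiple followers to future work. The first question about that extension is kinematic: does the hemisphere leave enough freedom to keep the demands on each aircraft bounded as the formation grows?

The closest results concern ground robots. The authors in [4], [5] studied followers that hold a fixed distance and bearing, and derived how speed and curvature bounds restrict a hierarchy of such units. Their followers vary their speeds. Infinitesimal feasibility of formation constraints was treated in [6], and steady formations of constant-speed particles in space were described in [7]. For long platoons, constant spacing amplifies disturbances under broad classes of controllers [8], [9]. A standard remedy is a speed-dependent gap, as in the delay-based policy of [10] and the input-constrained design of [11]. Lateral error propagation along a common path was analyzed in [12]. To our knowledge, no earlier work decides whether exact ranges and constant airspeeds are compatible with unlimited size and persistent maneuvers.

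Equal speed and constant distance have also been studied in geometry. They lead to the bicycle correspondence, an integrable transformation of curves [13], [14], which also describes trailers with symmetric kingpin hitches [15]. A curve in correspondence with itself is called a Zindler curve. We use both notions, and analyze what happens to the curvature along an arbitrarily long chain.

The main contributions are listed below.

- We prove that in the plane, for any curvature limit $K\ge\kappa$, some leader maneuver defeats every constant-airspeed formation with at least $C_0(K/\min\{\kappa,1/r\})^8$ followers, where $C_0$ is an absolute constant (Theorem 1). Communication and foresight do not help.
- We construct causal spatial formations of unlimited size for every $\kappa$ and $r$ (Theorem 2). The law for $\kappa r<1$ uses two explicit airspeeds. The law for $\kappa r\ge1$ uses three follower airspeeds, which may be large.
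- We show that a spatial Zindler curve can be steered online along any sufficiently gentle leader trajectory. This yields unlimited formations whose followers share one airspeed (Theorem 3). The airspeed excess has the optimal order among laws that retrace with a fixed delay (Proposition 1).

## II. Problem Formulation

In this section, we introduce the kinematic model and define scalability.

### A. Leader-Follower Kinematics

Consider a leader, indexed by $0$, and $N$ followers in $\mathbb R^n$, $n\in\{2,3\}$, governed by

$$\dot{\mathbf p}_k=\mathbf v_k,\qquad \|\mathbf v_k\|=V_k,\qquad k=0,\dots,N. \tag{1}$$

The airspeeds $V_k>0$ are constants, with $V_0=V$. Velocities are Lipschitz, and bounds on the curvature $\|\dot{\mathbf v}_k\|/V_k^2$ are understood almost everywhere. The numbers $V,r,\kappa>0$ are fixed.

*Definition 1* A leader trajectory $\mathbf p_0:\mathbb R\to\mathbb R^n$ is *admissible* if it is straight for $t\le0$ and has curvature at most $\kappa$.

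*Definition 2* The followers fly a *$K$-formation* if, for all $t\ge0$ and $1\le k\le N$,

$$\|\mathbf p_{k-1}-\mathbf p_k\|=r, \tag{2a}$$

$$\mathbf v_{k-1}\cdot(\mathbf p_{k-1}-\mathbf p_k)>0, \tag{2b}$$

$$\|\dot{\mathbf v}_k\|\le KV_k^2. \tag{2c}$$

Conditions (2a) and (2b) describe the rear hemisphere of [1]. Differentiating (2a) gives

$$\mathbf v_{k-1}\cdot(\mathbf p_{k-1}-\mathbf p_k)=\mathbf v_k\cdot(\mathbf p_{k-1}-\mathbf p_k), \tag{3}$$

so (2b) can be checked with the velocity at either end of a link.

### B. Design of the Control Objectives

*Definition 3* Flexible formation is *scalable* in $\mathbb R^n$ if there exist $K<\infty$ and a compact interval $I\subset(0,\infty)$ with the following property. For every $N$, there are airspeeds $V_1,\dots,V_N\in I$ and a causal law that produces a $K$-formation behind every admissible leader. Causal means that the followers' motion up to any time $t\ge0$ depends only on the leader's motion up to time $t$.

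The designer chooses the initial configuration. Follower trajectories that we define for $t<0$ serve only as initial memory.

*Remark 1* The obvious designs fail. Translated copies of the leader violate (2b) in a sustained turn. Delayed copies violate (2a), because the chord of an arc depends on its curvature. A rigid trail needs the speed $V\sqrt{1+k^2\kappa^2r^2}$ at follower $k$.

*Remark 2* Chaining the zero-bearing scheme of [1] also fails, even with variable speeds bounded away from zero. Let the leader circle the origin at radius $1/\kappa$, and put $\rho_k=\|\mathbf p_k\|^2$. The relation $\mathbf p_{k-1}=\mathbf p_k+r\mathbf v_k/\|\mathbf v_k\|$ gives $r\,d\rho_k/ds+\rho_k=\rho_{k-1}-r^2$, where $s$ is the follower's arc length. Hence $\limsup\rho_k\le\limsup\rho_{k-1}-r^2$, and $N\le(\kappa r)^{-2}$. This is the classical off-tracking of trailers.

We will need the following form of van der Corput's estimate.

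**LEMMA 1** ([16, Ch. VIII, §1.2]) *If $\Theta$ and $\psi$ are smooth on $[a,b]$, $\Theta$ is real, and $|\Theta''|\ge L>0$, then*

$$\Big|\int_a^b e^{i\Theta}\psi\Big|\le CL^{-1/2}\Big(|\psi(b)|+\int_a^b|\psi'|\Big),$$

*where $C$ is an absolute constant.*

## III. Main Results

In this section, we first rule out planar formations. We then design spatial formations with a few distinct airspeeds, and finally with a single follower airspeed.

### A. Obstruction in the Plane

In a sustained planar turn, the constraints leave the followers no choice of motion, and each link acts approximately as an all-pass filter on curvature. A weak ripple in the leader's turn can therefore be timed to focus on one distant follower. The linear focusing mechanism is classical in the maximum-norm theory of difference schemes [17]. Our task is to show that the constraints force it and that it survives the nonlinearity.

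**THEOREM 1** *There is an absolute constant $C_0$ with the following property. If $K\ge\kappa$ and*

$$N\ge C_0\left(\frac{K}{\min\{\kappa,1/r\}}\right)^8, \tag{4}$$

*then there is an admissible planar leader behind which no planar $K$-formation of $N$ followers exists, whatever their constant airspeeds and initial conditions. This remains true if equality is allowed in (2b).*

*Proof:* Choose units with $V=1$ and $r=2$. Set

$$\kappa_*=\tfrac12\min\{\kappa,\tfrac12\},\qquad \sigma_*=\arcsin\kappa_*,\qquad \lambda=\cos\sigma_*,\qquad G(\xi)=\frac{\lambda-i\xi}{\lambda+i\xi}.$$

Thus $\lambda>0.96$ and $|G|=1$. We write $\hat q(\xi)=\int q(t)e^{-i\xi t}dt$.

*Step 1: The maneuver.* Fix a nonzero, smooth, even function $\Psi$ with values in $[0,1]$ and support in $1\le|\xi|\le2$. Let $\check\Psi$ be its inverse Fourier transform, and put

$$M=C_1K,\qquad C_1=9\pi\|\check\Psi\|_1\Big/\int\Psi^2.$$

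For $\omega=N/L\ge1$, with $L$ chosen below, define a real Schwartz function $q_0$ by

$$\hat q_0(\xi)=\frac M\omega\,\Psi(\xi/\omega)\,G(\xi)^{-N}. \tag{5}$$

Then $\|q_0\|_2\le M\omega^{-1/2}$, and

$$q_0(t)=\frac M{2\pi}\int\Psi(\xi)\,e^{i[\omega t\xi+2N\arctan(\omega\xi/\lambda)]}\,d\xi .$$

On $1\le|\xi|\le2$, the second derivative of the phase has modulus

$$\frac{4N\lambda\omega^3|\xi|}{(\lambda^2+\omega^2\xi^2)^2}\ge\frac L{10}.$$

Lemma 1 gives $\|q_0\|_\infty\le C_2ML^{-1/2}$ with $C_2$ absolute. Choose $L=(C_2M/\kappa_*)^2$, so that $|\kappa_*+q_0|\le\kappa$.

With $A=K/\kappa_*\ge2$, we have $L=(C_1C_2A)^2$ and $M\le M/\kappa_*=C_1A$. For $C_0$ large, (4) therefore ensures that $\omega\ge1$ and

$$\sqrt\omega\ge16LM,\qquad \sqrt\omega>4M/\kappa_*,\qquad \sqrt\omega\int\Psi^2\ge4. \tag{6}$$

For $j=1,2,\dots$ in succession, let the leader fly straight for time $2j$, and then fly the signed curvature profile $(\kappa_*+q_0)|_{[-j,j]}$. This leader is admissible.

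Suppose that a $K$-formation follows it. Center time at the midpoints of these segments, normalize the leader's pose by rigid motions, and apply the Arzelà–Ascoli theorem. We obtain two formations defined on all of $\mathbb R$, with the same airspeeds, satisfying (2) with equality allowed in (2b). The first has a straight leader. The second has a leader of signed curvature $\kappa_*+q_0$.

*Step 2: All airspeeds are equal.* Let $\chi_k$ be the heading of aircraft $k$, and write $\mathbf p_{k-1}-\mathbf p_k=2e^{i\theta_k}$. By (2b) and (3), these angles have continuous lifts with

$$|\chi_{k-1}-\theta_k|\le\pi/2,\qquad |\chi_k-\theta_k|\le\pi/2 .$$

Behind the straight leader, every $\theta_k$ is consequently bounded. However, $\dot\theta_k$ is continuous and $2|\dot\theta_k|=\|\mathbf v_{k-1}-\mathbf v_k\|\ge|V_{k-1}-V_k|$. Hence $V_k=1$ for every $k$.

We now work in the second formation. Put $\sigma_k=\chi_{k-1}-\theta_k$ and $\kappa_k=\dot\chi_k$. By (3), $\chi_k-\theta_k=\pm\sigma_k$, and the sign is constant on every interval on which $\sigma_k\ne0$. The plus sign gives $\dot\theta_k=0$, and we call it the parallel branch. The minus sign gives $\dot\theta_k=\sin\sigma_k$, and we call it the mirror branch. It is the bicycle correspondence of [13], [14].

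In both cases $\dot\sigma_k=\kappa_{k-1}-\dot\theta_k$. On the mirror branch,

$$\dot\sigma_k=\kappa_{k-1}-\sin\sigma_k,\qquad \kappa_k=2\sin\sigma_k-\kappa_{k-1}. \tag{7}$$

*Step 3: The mirror branch is forced.* Write $x_k=\sigma_k-\sigma_*$ and $q_k=\kappa_k-\kappa_*$. Suppose that

$$q_{k-1}(t)\to0\ \text{ as }t\to-\infty,\qquad \|q_{k-1}\|_2\le2M\omega^{-1/2}. \tag{8}$$

Choose $t_0$ such that $\kappa_{k-1}\ge\kappa_*/2$ on $(-\infty,t_0]$. On this half-line, $\dot\sigma_k\ge\kappa_*/2$ wherever $\sigma_k\le0$, and also wherever $\sigma_k>0$ on the parallel branch. Moreover, $\dot\sigma_k\ge\kappa_*/4$ wherever $|\sigma_k|\le\kappa_*/4$.

A nonpositive value of $\sigma_k$ would thus force $\sigma_k\to-\infty$ in backward time. Therefore $\sigma_k>0$ on the half-line, and the branch is constant there. The parallel branch would make $\sigma_k$ unbounded, so (7) holds there. It continues to hold for as long as $\sigma_k>0$.

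For $\sigma\in[0,\pi/2]$, concavity gives

$$\frac{\sin\sigma-\sin\sigma_*}{\sigma-\sigma_*}\ge\frac{1-\kappa_*}{\pi/2}>\frac13 .$$

Since $x_k$ is bounded, (7) implies, up to the first zero of $\sigma_k$,

$$|x_k(t)|\le\int_{-\infty}^te^{-(t-s)/3}|q_{k-1}(s)|\,ds\le2\|q_{k-1}\|_2<\kappa_*\le\sigma_*. \tag{9}$$

The strict inequality follows from (6) and (8). Hence there is no first zero, and (7) and (9) hold on $\mathbb R$. In particular, $x_k,q_k\in L^2$, and both tend to zero as $t\to-\infty$.

*Step 4: The nonlinear error is small.* Let $g_k=\sin(\sigma_*+x_k)-\sin\sigma_*-\lambda x_k$, so that $|g_k|\le x_k^2/2$. Under (8), the Fourier transform of (7) is

$$\hat x_k=\frac{\hat q_{k-1}-\hat g_k}{\lambda+i\xi},\qquad \hat q_k=G\hat q_{k-1}+\frac{2i\xi}{\lambda+i\xi}\,\hat g_k. \tag{10}$$

Put $X=4M\omega^{-3/2}$. By (6), $NX\le1/4$. We claim that, for $0\le k\le N$, the function $q_k$ tends to zero at $-\infty$ and

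$$\|\hat q_k-G^k\hat q_0\|_\infty\le kX^2,\qquad \|q_k\|_2\le(1+2X)^kM\omega^{-1/2}. \tag{11}$$

This is clear for $k=0$. Assume it for $k-1$. Since $(1+2X)^N\le e^{1/2}<2$, condition (8) holds and Step 3 applies. The function $\hat q_0$ is supported in $|\xi|\ge\omega$, so (10) and Plancherel's theorem give

$$\|x_k\|_2\le M\omega^{-3/2}+\frac{NX^2}{\sqrt{2\lambda}}+\frac{\|x_k\|_\infty\|x_k\|_2}{2\lambda}\le\frac X4+\frac X4+\frac12\|x_k\|_2 .$$

Thus $\|x_k\|_2\le X$. Together with (9), this yields $2\|\hat g_k\|_\infty\le X^2$ and $2\|g_k\|_2\le2X\|q_{k-1}\|_2$. The second identity in (10) now proves (11) for $k$.

*Step 5: Focusing.* By (5) and (11), $\hat q_N$ differs from $(M/\omega)\Psi(\xi/\omega)$ by at most $NX^2\le M\omega^{-3/2}$. Parseval's identity and (6) give

$$\int q_N(t)\,\omega\check\Psi(\omega t)\,dt\ge\frac M{2\pi}\Big(\int\Psi^2-2\omega^{-1/2}\Big)\ge\frac M{4\pi}\int\Psi^2=\frac94K\|\check\Psi\|_1 .$$

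But (2c) gives $|q_N|\le K+\kappa_*\le2K$, so the left side is at most $2K\|\check\Psi\|_1$. This is a contradiction. ∎

*Remark 3* The obstruction persists under small tolerances. Fix $K$, $N$, and the leader of Theorem 1, and confine all speeds to a compact subinterval of $(0,\infty)$. For some $\delta>0$, no formation exists even if each range may err by $\delta$ and each speed may vary by $\delta$, with (2c) read as $\|\dot{\mathbf v}_k\|\le K\|\mathbf v_k\|^2$. Otherwise, a limit as $\delta\to0$ would contradict the theorem.

### B. Design of the Ring Guidance Law

In space, the points at range $r$ from two aircraft form a ring. A third aircraft can spend surplus airspeed by circulating on this ring without changing either range.

Let $\mathbf p_a,\mathbf p_b$ be two trajectories, and define

$$\mathbf d=\mathbf p_a-\mathbf p_b,\quad D=\|\mathbf d\|,\quad \mathbf u=\frac{\mathbf d}D,\quad w=\sqrt{r^2-D^2/4},\quad \bar{\mathbf v}=\frac{\mathbf v_a+\mathbf v_b}2 .$$

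For $0<D<2r$, the ring consists of the points $\mathbf p=(\mathbf p_a+\mathbf p_b)/2+w\mathbf e$, where $\mathbf e\perp\mathbf u$ is a unit vector. For a desired airspeed $W$, we propose the guidance law

$$\dot{\mathbf p}=\mathbf v^\parallel+\sqrt S\;\mathbf u\times\mathbf e, \tag{12}$$

where

$$\mathbf v^\parallel=(\bar{\mathbf v}\cdot\mathbf u-w\,\mathbf e\cdot\dot{\mathbf u})\,\mathbf u+(\bar{\mathbf v}\cdot\mathbf e+\dot w)\,\mathbf e,\qquad S=W^2-\|\mathbf v^\parallel\|^2 .$$

The law uses only current positions and velocities. Expanding the square gives

$$\|\mathbf v^\parallel\|^2\le\|\bar{\mathbf v}\|^2+2|\bar{\mathbf v}\cdot\mathbf u|\,w\|\dot{\mathbf u}\|+w^2\|\dot{\mathbf u}\|^2+2|\bar{\mathbf v}\cdot\mathbf e||\dot w|+\dot w^2. \tag{13}$$

**LEMMA 2** *Suppose that $0<D<2r$ and $S>0$ at all times and all points of the ring. Then (12), started on the ring, has a solution for all time that stays on the ring and has speed $W$.*

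*Suppose also that $D\ge1$, $r\le2$, and that the following hold for some $\delta\in(0,1]$:*

- *$\|\mathbf v_a\|$, $\|\mathbf v_b\|$, and $W$ are constants of the form $1+O(\delta^2)$;*
- *$\mathbf v_a-\mathbf u$, $\mathbf v_b-\mathbf u$, $\dot{\mathbf v}_a$, $\dot{\mathbf v}_b$, and $w$ are $O(\delta)$;*
- *$1/w$ and $1/\sqrt S$ are $O(1/\delta)$.*

*Then $\ddot{\mathbf p}=O(\delta)$, with a constant depending only on those in the hypotheses.*

*Proof:* On the ring, (12) is equivalent to

$$\dot{\mathbf e}=-(\mathbf e\cdot\dot{\mathbf u})\mathbf u+\nu\,\mathbf u\times\mathbf e,\qquad \nu=\frac{\sqrt S-\bar{\mathbf v}\cdot(\mathbf u\times\mathbf e)}w .$$

This equation is continuous in time, smooth in $\mathbf e$, and preserves $\|\mathbf e\|=1$ and $\mathbf e\cdot\mathbf u=0$. Its solutions are therefore global. The two terms in (12) are orthogonal, so the speed is $W$.

For the second claim, let $\mathbf v$ be $\mathbf v_a$ or $\mathbf v_b$. Since $\mathbf v\cdot\dot{\mathbf v}=0$,

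$$\mathbf v\cdot\mathbf u=\tfrac12\big(\|\mathbf v\|^2+1-\|\mathbf v-\mathbf u\|^2\big)=1+O(\delta^2),\qquad \dot{\mathbf v}\cdot\mathbf u=\dot{\mathbf v}\cdot(\mathbf u-\mathbf v)=O(\delta^2).$$

It follows that $\dot D,\ddot D=O(\delta^2)$, that $\dot{\mathbf u},\ddot{\mathbf u},\dot w,\ddot w=O(\delta)$, and that $\nu,\dot{\mathbf e}=O(1)$.

The part of $\bar{\mathbf v}$ normal to $\mathbf u$ is $O(\delta)$. Hence the coefficient of $\mathbf u$ in $\mathbf v^\parallel$ is $1+O(\delta^2)$ and has derivative $O(\delta^2)$. The coefficient of $\mathbf e$ and its derivative are $O(\delta)$. Thus $S,\dot S=O(\delta^2)$, so $\sqrt S$ and its derivative are $O(\delta)$. Differentiating (12) proves the claim. ∎

For $\varepsilon=\kappa r<1$, define

$$T=\frac rV\sqrt{4-\varepsilon^2},\qquad W=V\sqrt{1+6\varepsilon^2}. \tag{14}$$

Follower 1 applies (12) with $\mathbf p_a(t)=\mathbf p_0(t)$ and $\mathbf p_b(t)=\mathbf p_0(t-T)$. Every other follower retraces the aircraft two places ahead:

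$$\mathbf p_k(t)=\mathbf p_{k-2}(t-T),\qquad k\ge2. \tag{15}$$

**THEOREM 2** *Let $n=3$.*

*(a) If $\kappa r<1$, the law (12), (14), (15) produces a $C\kappa$-formation of any size behind every admissible leader, where $C$ is an absolute constant. The airspeeds alternate between $V$ and $W$, and*

$$\|\mathbf p_k(t)-\mathbf p_0(t-kT/2)\|\le1.3\,\kappa r^2\quad\text{for all }k,t .$$

*(b) If $\kappa r\ge1$, there is a causal law that produces a $K$-formation of any size behind every admissible leader. It uses three follower airspeeds. These airspeeds and $K$ depend only on $V,r,\kappa$.*

*Proof:* Choose units with $V=r=1$, so that $\kappa=\varepsilon$. We first record some classical comparison estimates. Let $\boldsymbol\gamma:[0,T]\to\mathbb R^3$ have unit speed and curvature at most $\varepsilon$, with $\varepsilon T<\pi$. Let $D$ be the length of its chord, and let $\varphi$ be the angle between the chord and either end tangent. Then

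$$\frac2\varepsilon\sin\frac{\varepsilon T}2\le D\le T,\qquad \cos\varphi>0,\qquad \sin\varphi\le\frac{\varepsilon D}2. \tag{16}$$

The first two assertions follow by integrating $\dot{\boldsymbol\gamma}(t)\cdot\dot{\boldsymbol\gamma}(t')\ge\cos\varepsilon(t-t')$, with $t'$ at the midpoint or at an end.

For the third, take $\boldsymbol\gamma(0)=0$ and a unit vector $\mathbf n\perp\dot{\boldsymbol\gamma}(0)$. The function $F=\|\varepsilon\boldsymbol\gamma-\mathbf n\|^2-1$ satisfies $F(0)=\dot F(0)=0$ and

$$\ddot F\ge2\varepsilon^2\big(1-\sqrt{1+F}\big)\ge-\varepsilon^2F.$$

Variation of constants gives $F\ge0$ on $[0,T]$. Thus $\boldsymbol\gamma(T)\cdot\mathbf n\le\varepsilon D^2/2$ for every such $\mathbf n$. Reversing the arc handles the other end.

*(a)* Put $s=D/2\le T/2<1$. From (14), (16), and $\sin^2x\ge x^2-x^4/3$,

$$\varepsilon^2/4\le w^2=1-s^2\le7\varepsilon^2/12 .$$

In particular, $w<0.77\varepsilon$ and $D>1$. The parts of $\mathbf v_a,\mathbf v_b$ normal to $\mathbf u$ have length at most $\varepsilon s$, and their components along $\mathbf u$ lie in $[1-\varepsilon^2,1]$. Therefore

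$$\|\dot{\mathbf u}\|\le\varepsilon,\qquad |\bar{\mathbf v}\cdot\mathbf e|\le\varepsilon,\qquad |\dot s|\le\varepsilon^2/2,\qquad |\dot w|=s|\dot s|/w\le\varepsilon .$$

Equation (13) gives $\|\mathbf v^\parallel\|^2\le1+(1.54+0.59+2+1)\varepsilon^2$, so $S\ge0.87\varepsilon^2$. Lemma 2 applies with $\delta=\varepsilon$. It defines $\mathbf p_1$ on $\mathbb R$, with speed $W$ and curvature $O(\varepsilon)$.

The first two link vectors are $s\mathbf u-w\mathbf e$ and $s\mathbf u+w\mathbf e$. For $\mathbf v\in\{\mathbf v_0,\mathbf v_2\}$,

$$\mathbf v\cdot(s\mathbf u\pm w\mathbf e)\ge s\Big(\sqrt{1-\varepsilon^2s^2}-\sqrt{\varepsilon^2-\varepsilon^2s^2}\Big)>0 .$$

By (3), both links satisfy (2b). By (15), every further link is a time shift of one of these two. Finally, the midpoint of the chord is within $\varepsilon T^2/8\le\varepsilon/2$ of $\mathbf p_0(t-T/2)$. Adding $w$ gives the distance bound. This argument did not use that the leader is straight for $t\le0$.

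*(b)* We construct two followers, the second of which has curvature at most $3/4$. Part (a), applied behind that follower, then supplies all the others.

Let $\mathbf f_3(t)$ be the unit vector along $\mathbf p_0(t)-\mathbf p_0(t-1/(4\kappa))$. By (16), $\|\mathbf f_3-\mathbf v_0\|\le1/4$. Complete $\mathbf f_3$ to an orthonormal frame by $\dot{\mathbf f}_i=-(\mathbf f_i\cdot\dot{\mathbf f}_3)\mathbf f_3$, $i=1,2$. The first two derivatives of this frame are bounded in terms of $\kappa$. All constants below depend only on $\kappa$.

Put $\mathbf g_1=\cos\phi\,\mathbf f_1+\sin\phi\,\mathbf f_2$ and $\mathbf g_2=-\sin\phi\,\mathbf f_1+\cos\phi\,\mathbf f_2$, and define

$$\mathbf p_2=\mathbf p_0+\sqrt2\,\mathbf g_1,\qquad \mathbf p_1=\mathbf p_0+\frac{\mathbf g_1+\cos\psi\,\mathbf g_2-\sin\psi\,\mathbf f_3}{\sqrt2}.$$

Both links have length one for all $\phi,\psi$.

Let $\Lambda$ be a large constant. We have $\mathbf v_2=\sqrt2\,\dot\phi\,\mathbf g_2+\mathbf b(t,\phi)$, where $\mathbf b$ is bounded and Lipschitz uniformly in $\Lambda$. Define $\phi$ on $\mathbb R$ by taking for $\dot\phi$ the positive root of $\|\mathbf v_2\|=\sqrt2\Lambda$. Then $\dot\phi=\Lambda+O(1)$ and $\ddot\phi=O(\Lambda)$, so $\dot{\mathbf v}_2=-\sqrt2\Lambda^2\mathbf g_1+O(\Lambda)$. The curvature of follower 2 is $1/\sqrt2+O(1/\Lambda)$, which is at most $3/4$ for large $\Lambda$.

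Next, with $\nu=\dot\psi/\Lambda$,

$$\frac{\sqrt2}\Lambda\mathbf v_1=\mathbf g_2-\cos\psi\,\mathbf g_1-\nu(\sin\psi\,\mathbf g_2+\cos\psi\,\mathbf f_3)+O(1/\Lambda).$$

The remainder is independent of $\nu$ and Lipschitz in $(t,\phi,\psi)$. For $\psi\in[\pi/5,\pi/3]$, the equation $\|\mathbf v_1\|=\sqrt3\Lambda/2$ has the simple root

$$\nu=\sin\psi-\sqrt{2\sin^2\psi-1/2}+O(1/\Lambda).$$

For large $\Lambda$, this root is positive at $\pi/5$ and negative at $\pi/3$. The solution of $\dot\psi=\Lambda\nu$ with $\psi(0)=\pi/4$ therefore stays in that interval. Since the root is Lipschitz, follower 1 has bounded curvature. Lastly,

$$\mathbf v_0\cdot(\mathbf p_0-\mathbf p_1)\ge\frac{\sin(\pi/5)}{\sqrt2}-\frac14>0,\qquad \mathbf v_2\cdot(\mathbf p_1-\mathbf p_2)=\Lambda\cos\psi+O(1)>0 .$$

Thus both links satisfy (2b), and every step is causal. ∎

Theorems 1 and 2 together settle the question posed in Section II.

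**COROLLARY 1** *For every $V,r,\kappa>0$, constant-airspeed flexible formation is scalable in $\mathbb R^3$ and is not scalable in $\mathbb R^2$.*

In particular, a long formation can be forced out of the plane by a leader that never leaves it.

### C. Design for a Common Follower Airspeed

We now give all followers one airspeed $W\in(V,\sqrt2V]$. Set

$$\alpha=\sqrt{W^2/V^2-1}\in(0,1],\qquad h=\frac{r}{V\sqrt{1+4\alpha^2/\pi^2}} .$$

Suppose that a follower flies a track $\mathbf Z$ with

$$\|\dot{\mathbf Z}(t)\|=W,\qquad \|\mathbf Z(t)-\mathbf Z(t-h)\|=r\quad\text{for all }t. \tag{17}$$

We call such a track a Zindler track. Any number of aircraft can retrace it with successive delays $h$, and their ranges are then exact. The difficulty is to steer it, because each maneuver constrains the motion one delay later, and so on indefinitely. We construct maneuvers whose aftereffects end in finite time, and concatenate them in the manner of the motion primitives of [18].

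Choose units with $V=h=1$, so that $r^2=1+4\alpha^2/\pi^2$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and use a dot for the real inner product on $\mathbb C$. The helix

$$\mathbf H(t)=(\alpha y_*(t),\,t),\qquad y_*(t)=e^{i\pi t}/\pi,$$

satisfies (17). A *reference helix* is an image of $\mathbf H$ under a proper rigid motion, and its *guide point* is the image of $(0,t)$. Time shifts of reference helices are again reference helices.

To obtain estimates that are uniform in $\alpha$, write $\mathbf Z=(\alpha y,\,t+\alpha^2x)$ and $\Delta y(t)=y(t)-y(t-1)$. Then (17) becomes

$$|\dot y|^2+2\dot x+\alpha^2\dot x^2=1,\qquad |\Delta y|^2+2\Delta x+\alpha^2(\Delta x)^2=4/\pi^2. \tag{18}$$

Near the helix, the first equation is equivalent to

$$\dot x=s_\alpha(|\dot y|^2),\qquad s_\alpha(\rho)=\frac{1-\rho}{1+\sqrt{1+\alpha^2(1-\rho)}} .$$

For small $m=(a,\beta,b)\in\mathbb C\times\mathbb C\times\mathbb R$, put $\mu=\sqrt{1-\alpha^2|\beta|^2}$. Rotate $\mathbf H$ about its axis by $\phi$, tilt the axis to $(\alpha\beta,\mu)$ by the smallest rotation, and translate by $(\alpha a,\alpha^2b)$. The resulting reference helix $\mathbf H_{m,\phi}$ has guide point $(\alpha a,\alpha^2b)+t(\alpha\beta,\mu)$. With $y_\phi=e^{i\phi}y_*$, its scaled coordinates are

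$$y_{m,\phi}=a+\beta t+y_\phi-\frac{\alpha^2(\beta\cdot y_\phi)\beta}{1+\mu},\qquad x_{m,\phi}=b-\frac{|\beta|^2t}{1+\mu}-\beta\cdot y_\phi. \tag{19}$$

**LEMMA 3** *There are absolute constants $\delta_0,C>0$ with the following property. For $\alpha\in(0,1]$ and $|m|\le\delta_0$, there exist $\phi$ and a $C^2$ Zindler track that equals $\mathbf H$ for $t\le0$ and $\mathbf H_{m,\phi}$ for $t\ge2$. Its scaled coordinates satisfy*

$$\|y-y_*\|_{C^2[0,3]}+\|x\|_{C^2[0,3]}\le C|m| .$$

*Proof:* Let $E_j$ be the Banach space of real $C^2$ functions on $\mathbb R$ that vanish outside $[0,j]$. Fix a smooth function $\vartheta$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. For small $\eta\in E_2+iE_2$ and $\phi\in\mathbb R$, set

$$y=y_*+\vartheta\,(y_{m,\phi}-y_*)+\eta,\qquad x(t)=\int_0^ts_\alpha(|\dot y|^2)\,d\tau .$$

The speed equation holds by construction. Also, $x=0$ for $t\le0$, and $x-x_{m,\phi}$ is constant for $t\ge2$. The chord equation therefore holds outside $[0,3]$, and

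$$\Phi(\eta,\phi;m)=\Big(\tfrac12\big[|\Delta y|^2+2\Delta x+\alpha^2(\Delta x)^2-4/\pi^2\big],\ x(2)-x_{m,\phi}(2)\Big)$$

takes values in $E_3\times\mathbb R$. A zero of $\Phi$ gives the desired track.

The functions $s_\alpha$ and (19) are smooth up to $\alpha=0$. Composition with $s_\alpha$ is smooth on $C^1$, and integration returns a $C^2$ function. Hence $\Phi$ has first and second derivatives bounded near the origin, uniformly in $\alpha$. Clearly $\Phi(0,0;0)=0$.

We compute the derivative with respect to $(\eta,\phi)$ at the origin. Write the variation of $y$ as

$$\eta+i\phi\vartheta y_*=e^{i\pi t}(\zeta_1+i\zeta_2),$$

with $\zeta_1,\zeta_2$ real. Since $s_\alpha'(1)=-1/2$, the variation of $x$ is

$$\zeta_3=-\zeta_2-\pi\int_0^t\zeta_1 .$$

Using $\Delta y_*=2y_*$, we find that the derivative of $\Phi$ is

$$\big(P(t)-Q(t-1),\ \zeta_3(2)\big),\qquad P=\zeta_3+\tfrac2\pi\zeta_1,\quad Q=\zeta_3-\tfrac2\pi\zeta_1. \tag{20}$$

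This operator has an explicit right inverse. Given $(f,e_0)\in E_3\times\mathbb R$, choose

$$P(t)=e_0\vartheta(t-1)+\big(1-\vartheta(t-1)\big)f(t),\qquad Q(t)=\vartheta(t)\big(e_0-f(t+1)\big).$$

Then $P(t)-Q(t-1)=f(t)$. Both functions vanish for $t\le0$ and equal $e_0$ for $t\ge2$. Define

$$\zeta_1=\tfrac\pi4(P-Q),\qquad \zeta_3=\tfrac12(P+Q),\qquad \zeta_2=-\zeta_3-\pi\int_0^t\zeta_1,\qquad \phi=\pi\zeta_2(2).$$

For $t\ge2$, we have $\zeta_1=0$ and $\zeta_2=\phi/\pi$. Thus $\eta=e^{i\pi t}(\zeta_1+i\zeta_2)-i\phi\vartheta y_*$ belongs to $E_2+iE_2$. This defines a bounded linear right inverse $\mathcal R$ of (20), independent of $\alpha$.

The map $z\mapsto z-\Phi(\mathcal Rz;m)$ has value $O(|m|)$ at zero and derivative $O(\|z\|+|m|)$. For small $|m|$, it is a contraction of a ball of radius $O(|m|)$. Its fixed point gives a zero of $\Phi$ with the stated bound. ∎

We use Lemma 3 to update the track once every $3h$ time units. The update at $t=3j$ moves follower 2 to a reference helix with guide point

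$$\mathbf c_j(t)=\mathbf p_0(3j)+(t-3j-2)\,\mathbf v_0(3j). \tag{21}$$

Follower 1 applies (12) between the leader and follower 2. The other followers retrace their predecessors.

**THEOREM 3** *There are absolute constants $c,C>0$ with the following property. Let $n=3$ and $V<W\le\sqrt2V$, and suppose that*

$$\kappa r\le c\,\alpha,\qquad \alpha=\sqrt{W^2/V^2-1}.$$

*Then a causal law produces, behind every admissible leader, a $(C\alpha/r)$-formation of any size in which every follower has airspeed $W$. Moreover,*

$$\mathbf p_k(t)=\mathbf p_{k-1}(t-h)\ \ (k\ge3),\qquad \|\mathbf p_k(t)-\mathbf p_0(t-kh)\|\le C\alpha r\ \ (k\ge1).$$

*Proof:* We keep the units $V=h=1$, in which $\kappa\le c\alpha$. All implied constants are absolute, and $c$ is taken sufficiently small.

*Step 1: The track.* For $t\le3$, let $\mathbf Z$ be a reference helix with guide point $\mathbf c_0$. Suppose that, for some $j\ge1$, the track has been defined up to time $3j$ and agrees on $[3j-1,3j]$ with a reference helix whose guide point is $\mathbf c_{j-1}$. Shift time by $3j$, and choose coordinates in which that helix is $\mathbf H$. By (21), $\mathbf p_0(-3)=(0,-1)$ and $\mathbf v_0(-3)=(0,1)$.

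Write $\mathbf p_0(t)=(\alpha y_0,\,t+2+\alpha^2x_0)$. The curvature bound gives $|\ddot y_0|\le c$. On $[-3,3]$, the speed constraint gives

$$\dot x_0=-\frac{|\dot y_0|^2}{1+\sqrt{1-\alpha^2|\dot y_0|^2}} .$$

Hence $y_0,\dot y_0,x_0,\dot x_0$ are $O(c)$ on this interval. The guide point $\mathbf c_j$ corresponds to

$$m=\big(y_0(0)-2\dot y_0(0),\ \dot y_0(0),\ x_0(0)-2\dot x_0(0)\big)=O(c).$$

Lemma 3 extends $\mathbf Z$ over $[0,3]$, and on $[2,3]$ the extension is a reference helix with guide point $\mathbf c_j$. Condition (17) on $[0,3]$ involves only times in $[-1,3]$, so it holds for the concatenated track.

Induction yields a causal $C^2$ Zindler track on $\mathbb R$. In the coordinates of each update, $y-y_*$ and $x$ are $O(c)$ in $C^2[-1,3]$. The same estimates hold, with $y=y_*$ and $x=0$, on the periods before $t=3$.

Set $\mathbf p_k(t)=\mathbf Z(t-k+2)$ for $k\ge2$. Then $\ddot{\mathbf Z}=O(\alpha)$ and $\mathbf Z(t)-\mathbf p_0(t-2)=O(\alpha)$. Since $y_*\cdot\dot y_*=0$,

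$$\dot{\mathbf Z}(t)\cdot\big(\mathbf Z(t)-\mathbf Z(t-1)\big)=1+O(c)>0 .$$

Thus all links with $k\ge3$ satisfy (2a) and (2b).

*Step 2: The first follower.* Take $\mathbf p_a=\mathbf p_0$ and $\mathbf p_b=\mathbf Z$ in (12). In the coordinates of each update,

$$\mathbf d=\big(\alpha(y_0-y),\ 2+\alpha^2(x_0-x)\big).$$

Hence $D^2=4+\alpha^2(\pi^{-2}+O(c))\ge4$, and the derivative of $D^2$ is $O(c\alpha^2)$. With $w_*=\sqrt{15}/(2\pi)<0.617$, it follows that

$$w=\alpha(w_*+O(c)),\qquad \dot w=O(c\alpha),\qquad \|\dot{\mathbf u}\|\le\|\dot{\mathbf d}\|/D\le\alpha\big(\tfrac12+O(c)\big).$$

Direct substitution also gives $\|\bar{\mathbf v}\|^2=1+\alpha^2(1/4+O(c))$ and $\bar{\mathbf v}\cdot\mathbf e=O(\alpha)$. Both $\mathbf v_0\cdot\mathbf d$ and $\mathbf v_2\cdot\mathbf d$ equal $2+O(c)$, so $|\bar{\mathbf v}\cdot\mathbf u|\le1+O(c)$. By (13) and $\alpha\le1$,

$$\|\mathbf v^\parallel\|^2\le1+\alpha^2\Big(\frac14+w_*+\frac{w_*^2}4+O(c)\Big)\le1+0.98\,\alpha^2 .$$

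Thus $S\ge\alpha^2/50$. Lemma 2, with $\delta=\alpha$, gives follower 1 the speed $W$, both ranges $r$, and curvature $O(\alpha)$. Its distance from $\mathbf p_0(t-1)$ is $O(\alpha)$.

Finally, the first two link vectors are $\mathbf d/2\mp w\mathbf e$. For $\mathbf v\in\{\mathbf v_0,\mathbf v_2\}$,

$$\mathbf v\cdot(\mathbf d/2\pm w\mathbf e)\ge1-\sqrt2\,w_*-O(c)>0 .$$

By (3), these links satisfy (2b). ∎

For $\kappa r\le c$, the choice $\alpha=\kappa r/c$ gives curvature $O(\kappa)$ and a relative airspeed excess $O(\kappa^2r^2)$. The next result shows that retracing requires an excess of this order. It is an analogue of the mean-chord inequalities for closed curves [19].

**PROPOSITION 1** *Fix $W,h>0$. Suppose that behind every admissible leader there is a formation with $V_2=W$ and $\mathbf p_3(t)=\mathbf p_2(t-h)$ for $t\ge h$. Then*

$$\frac{W^2}{V^2}-1\ge\frac{\kappa^2r^2}{12(1+2\kappa r)^2}.$$

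*Proof:* Follower 2 stays within $2r$ of the leader and is displaced by exactly $r$ in every time interval of length $h$. A straight leader therefore forces $r/h\ge V$.

Now let the leader circle the origin at radius $1/\kappa$, so that $\|\mathbf p_2\|\le\rho:=1/\kappa+2r$. Let $\Gamma(\tau)$ be the long-time mean of $\|\mathbf v_2(t)-\mathbf v_2(t-\tau)\|^2$. By equicontinuity, these means exist for all $\tau\in[0,h]$ along a common sequence of horizons. The variance of $\mathbf v_2$ over any window of length $h$ equals $\varsigma^2:=W^2-r^2/h^2$. Averaging over windows gives

$$h^2\varsigma^2=\int_0^h(h-\tau)\Gamma(\tau)\,d\tau .$$

Convexity of the squared norm gives

$$\frac{\tau(h-\tau)}h\,\Gamma(h)\le(h-\tau)\Gamma(\tau)+\tau\,\Gamma(h-\tau).$$

Integrating in $\tau$, we obtain $\Gamma(h)\le12\varsigma^2$.

The moving average $\mathbf q(t)=h^{-1}\int_{t-h}^t\mathbf p_2$ satisfies $\|\mathbf q\|\le\rho$, $\|\dot{\mathbf q}\|=r/h$, and $h\ddot{\mathbf q}=\mathbf v_2(t)-\mathbf v_2(t-h)$. Since $\mathbf q\cdot\dot{\mathbf q}$ is bounded, $-\mathbf q\cdot\ddot{\mathbf q}$ has mean $r^2/h^2$. The Cauchy–Schwarz inequality yields $r^2/h^2\le\sqrt{12}\,\rho\varsigma/h$. Consequently,

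$$W^2=\frac{r^2}{h^2}+\varsigma^2\ge V^2\Big(1+\frac{r^2}{12\rho^2}\Big).\qquad∎$$

*Remark 4* In Theorem 2(a), only follower 1 must respond instantaneously. In Theorem 3, only followers 1 and 2 use current information. Every other follower uses a delayed observation of one aircraft at most two places ahead. These are exact-model results, so they do not conflict with the disturbance-propagation limits of [8], [9].

*Remark 5* In Theorems 2(a) and 3, the followers remain in a tube about the leader's delayed positions, and the radius of the tube does not depend on $N$. Nonconsecutive aircraft are separated whenever the corresponding points of the leader's track are more than one tube diameter apart. No separation is asserted where the leader crosses its own track.

## IV. Illustrative Example

The following values are evaluated from the formulas above and do not come from simulation. The ascending loiter in [1] has $V=25$ m/s, $r=50$ m, and a heading rate of $0.1$ rad/s. Its curvature is below $\kappa=1/250\ \text{m}^{-1}$, so we take $\kappa r=0.2$.

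In a sustained level turn at this curvature, Remark 2 limits a zero-bearing chain to at most 25 followers. The twenty-fifth follower of a rigid trail would need about 127 m/s.

The law of Theorem 2(a) uses the delay $T\approx3.98$ s and the airspeeds $25$ and $27.84$ m/s. The ring radius stays between $5$ and $7.7$ m, and every follower stays within $13$ m of the leader's track. By (16), the angle between a link and the velocity at either of its ends is controlled through (3). At the even-numbered end, it is at most $\arcsin0.2+\arcsin0.154<21^\circ$. These figures hold for any number of followers and for every three-dimensional leader trajectory with this speed and curvature bound.

## V. Conclusions

In this paper, we determined when constant-airspeed flexible formations scale to arbitrary size under a kinematic model. In the plane, a sustained turn removes all freedom from the followers, and dispersion allows an admissible leader to overload a distant one. In space, circulation on a ring absorbs surplus airspeed, and formations of any size exist for every range and leader curvature bound. For gentle maneuvers, a steered Zindler track allows all followers to share one airspeed.

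Several questions remain open. We do not know whether a spatial formation scales when every follower has exactly the leader's airspeed. The exponent $8$ in Theorem 1 is not claimed to be sharp, and the constants in Theorem 3 have not been evaluated. Acquiring the formation, rejecting disturbances, and tracking these trajectories with six-degree-of-freedom controllers such as that of [1] are not treated here.
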